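# Relative Expressiveness of Defeasible Logics: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maher (2013) gave two equivalence results for the four propositional defeasible logics of the framework **DL**. All four simulate one another with respect to addition of facts, and logics that treat ambiguity in the same way simulate one another with respect to addition of rules. We give a short, self-contained proof of both results, using transformations of quadratic size. We read the inference rules as three-valued equations and observe that each logic can evaluate such expressions in the body of a rule. Correctness then follows by comparing equations.

## 1 Introduction

The defeasible logics of the framework **DL** (Antoniou et al. 2000; Billington et al. 2010) share a syntax but resolve conflicts differently. Ambiguity may be blocked or propagated, and opposing rules may have to be overcome by one rule or by a team. This gives four logics, and raises the question of which of them can do the work of another.

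Maher (2012) formulated the question in terms of simulations that remain correct when facts or rules are added to a theory. The main result of (Maher 2013) has two parts. With respect to addition of facts, all four logics are equally expressive (Theorems 5 and 8 there, combined with the earlier paper). With respect to addition of rules, team defeat and individual defeat are equally expressive for each treatment of ambiguity (Theorems 12 and 14 there). The argument uses four transformations, the simulations of (Maher 2012), and the inclusion theorem of (Billington et al. 2010). Each transformation is verified by inductions on derivations, with separate cases for every tag, sign and direction.

We prove both parts with two transformations and four short lemmas, assuming no earlier theorem. Each transformation writes the inference conditions of the source logic into rule bodies. For addition of facts, the new theory evaluates the source equations on private atoms. For addition of rules, the two theories turn out to have the same equations. Neither proof analyses derivations or separates positive from negative conclusions.

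Several ingredients are known. The three-valued reading of defeasible logic is due to Maher and Governatori (1999) and Maher (2002), building on Fitting (1985) and Kunen (1987). Naming subformulas by new atoms is the device of Tseitin (1968). Our rule patterns for failure and for strict provability are adapted from (Maher 2012). The ambiguous atom and the defeaters of Section 5 come from (Maher 2013). The simplification comes from verifying the patterns once for all four logics, and from reducing what remains to the inequalities and identities of Lemmas 11 and 12.

Sections 2 and 3 describe the logics, simulation, and the constructions that both transformations use. Section 4 treats addition of facts and Section 5 treats addition of rules. The appendix contains the inference rules and all proofs.

## 2 Defeasible Logic

A *defeasible theory* $D=(F,R,>)$ has a set $F$ of literals, called facts, a finite set $R$ of distinctly labelled rules, and an acyclic *superiority relation* $>$ on the labels. Its language $\Sigma(D)$ is a set of propositional literals closed under the complement operation $\sim$. A rule $r$ has a finite set $B_r$ of literals as its body and a literal as its head. It is strict ($\to$), defeasible ($\Rightarrow$), or a defeater ($\leadsto$). We write $R[q]$ for the rules with head $q$, $R_s[q]$ for the strict ones, and $R_{sd}[q]$ for the strict or defeasible ones. A rule is *unranked* if it does not occur in $>$.

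A conclusion $+d\,q$ says that $q$ is provable under the tag $d$, and $-d\,q$ says that its proof demonstrably fails. Every logic has the tag $\Delta$ for strict provability. The logic $\mathbf{DL}(d)$ has the principal tag $d$:

| | team defeat | individual defeat |
|---|---|---|
| ambiguity blocking | $\partial$ | $\partial^*$ |
| ambiguity propagating | $\delta$ | $\delta^*$ |

The two propagating logics also have a *support* tag, $\sigma$ or $\sigma^*$ respectively.

We use the truth values $0<\frac12<1$, with $\wedge=\min$, $\vee=\max$ and $\operatorname{not}v=1-v$. An empty conjunction is $1$ and an empty disjunction is $0$. The distributive and De Morgan laws hold. For maps $\alpha,\beta$ from literals to values, put $\alpha(B)=\bigwedge_{p\in B}\alpha(p)$ and define

$$P_q(\alpha)=\bigvee_{r\in R_{sd}[q]}\alpha(B_r),\qquad O_q(\alpha)=\bigvee_{r\in R[q]}\alpha(B_r),$$

$$S_q(\alpha,\beta)=\bigvee_{r\in R_{sd}[q]}\Big(\alpha(B_r)\wedge\bigwedge_{s\in R[\sim q],\ s>r}\operatorname{not}\beta(B_s)\Big).$$

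The expression $W_q$ says that the rules for $q$ win. Under team defeat it is

$$W_q(\alpha,\beta)=P_q(\alpha)\wedge\bigwedge_{s\in R[\sim q]}\Big(\operatorname{not}\beta(B_s)\vee\bigvee_{t\in R_{sd}[q],\ t>s}\alpha(B_t)\Big),$$

and under individual defeat it is

$$W_q(\alpha,\beta)=\bigvee_{r\in R_{sd}[q]}\Big(\alpha(B_r)\wedge\bigwedge_{s\in R[\sim q],\ r\not>s}\operatorname{not}\beta(B_s)\Big).$$

The *equations of $D$ in $\mathbf{DL}(d)$* have unknowns $\Delta(q),x(q),y(q)$ for each literal $q$:

$$\Delta(q)=[q\in F]\vee\bigvee_{r\in R_s[q]}\Delta(B_r),\tag{1}$$

$$x(q)=\Delta(q)\vee\big(\operatorname{not}\Delta({\sim}q)\wedge W_q(x,y)\big),\tag{2}$$

$$y(q)=\Delta(q)\vee S_q(y,x).\tag{3}$$

Here $[q\in F]$ is $1$ if $q\in F$ and $0$ otherwise. In a blocking logic, (3) is omitted and $y$ is another name for $x$.

The three connectives are monotone in the *information order*, in which $\frac12$ lies below the incomparable values $0$ and $1$. Start with every unknown at $\frac12$ and repeatedly evaluate all right-hand sides. These *stages* increase in the information order and stay below every solution. Their limit is a solution, because each right-hand side is finite. We call it the *least solution*. The symbol $\le$ will always denote the numerical order.

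The least solution records exactly the conclusions of $D$ (Appendix A). The unknowns $\Delta$, $x$ and $y$ correspond to the strict, principal and support tags. The value $1$ denotes a positive conclusion, $0$ a negative one, and $\frac12$ neither.

## 3 Simulating Defeasible Logics

The theory $D+A$ is the componentwise union of $D$ and $A$. When comparing $D$ with $D'$, an addition $A$ is *modular* if $\Sigma(A)\cap\Sigma(D')\subseteq\Sigma(D)$ and $A$ shares no label with $D$ or $D'$.

**Definition 1** (Maher 2012; 2013). The theory $D'$ in $\mathbf{DL}(e)$ *simulates* $D$ in $\mathbf{DL}(d)$ with respect to a class of additions if, for each modular $A$ in the class, the strict and principal conclusions of $D'+A$ and $D+A$ agree on $\Sigma(D+A)$, once $e$ is identified with $d$. One logic simulates another if every theory of the second is simulated by a theory of the first.

*Addition of facts* is the class of theories $(F,\emptyset,\emptyset)$, and *addition of rules* is the class of theories $(\emptyset,R,\emptyset)$. For facts, Maher (2012) also requires that $D'$ be computable in polynomial time. Both of our transformations meet this requirement.

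To state them, we allow a formula as the body of a rule. This is only an abbreviation.

**Definition 2.** *Formulas* are built with $\wedge$, $\vee$ and $\operatorname{not}$ from literals, a constant $\mathit{amb}$, and expressions $\Box B$, where $B$ is a finite set of literals. We write $\Box q$ for $\Box\{q\}$. For a literal $p$, let $\langle p\rangle=p$. Every other formula $\varphi$ receives a new *gate atom* $h=\langle\varphi\rangle$, with the rules in the second column below. A rule with body $\varphi$ abbreviates the rule with body $\langle\varphi\rangle$, together with the rules for all subformulas of $\varphi$.

| $\varphi$ | rules | $x(\varphi)$ | $y(\varphi)$ |
|---|---|---|---|
| $\bigwedge_{i=1}^k\psi_i$ | $\langle\psi_1\rangle,\dots,\langle\psi_k\rangle\Rightarrow h$ | $\bigwedge_i x(\psi_i)$ | $\bigwedge_i y(\psi_i)$ |
| $\bigvee_{i=1}^k\psi_i$ | $\langle\psi_i\rangle\Rightarrow h$ for each $i$ | $\bigvee_i x(\psi_i)$ | $\bigvee_i y(\psi_i)$ |
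| $\operatorname{not}\psi$ | $\Rightarrow h$, inferior to $\langle\psi\rangle\leadsto\neg h$ | $\operatorname{not}y(\psi)$ | $\operatorname{not}x(\psi)$ |
| $\Box B$ | $B\to h$, inferior to $\leadsto\neg h$ | $\Delta(B)$ | $\Delta(B)$ |
| $\mathit{amb}$ | $\Rightarrow h$ and $\leadsto\neg h$, both unranked | $0$ | $1$ if propagating, $0$ if blocking |

We write $x(\varphi)$ for $x(\langle\varphi\rangle)$, and likewise for $y$ and $\Delta$. Lemma 13 shows that the last two columns are correct in all four logics.

Both transformations handle facts and strict rules as follows.

**Definition 3.** The *strict part* of $D$ consists of the facts of $D$ and an unranked rule $\Box B_r\to q$ for each strict rule $B_r\to q$ of $D$.

The box prevents the rule from firing on premises that hold only defeasibly. The next example shows why this matters.

**Example 4.** Let $D$ consist of $r_1:\ \Rightarrow p$, $\ r_2: p\to\neg q$ and $r_3:\ \Rightarrow q$, with $r_3>r_2$. All four logics prove $p$ and $q$ defeasibly. Now take any theory that contains $r_2$, has no rule superior to it, and has no fact or strict rule for $q$. If this theory proves $p$, then $r_2$ is an unbeaten opponent and $q$ fails.

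Definitions 3, 6 and 13 in the arXiv version of (Maher 2013) copy strict rules unchanged, and turn $D$ into theories of this kind. As printed, they therefore need a repair. The theorems stated there are correct, as we now show.

## 4 Simulation of Each Logic wrt Addition of Facts

Added facts enter the equations only through $\Delta$. We can therefore solve (2) and (3) on private atoms, using $\Box$ to read $\Delta$, and then report the result. From now on, $L$ is the finite set of literals that occur in the rules of $D$, together with their complements.

**Definition 5.** Fix a source logic $\mathbf{DL}(d)$ and use its form of $W$. Take new atoms $X(q)$ and $Y(q)$ for $q\in L$. The theory $U_d(D)$ consists of the strict part of $D$ and, for each $q\in L$, the unranked rules

$$\begin{aligned}
\Box q\vee\big(\operatorname{not}\Box{\sim}q\wedge W_q(X,Y)\big)&\ \Rightarrow\ X(q),\\
\Box q\vee S_q(Y,X)&\ \Rightarrow\ Y(q),\\
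W_q(X,Y)&\ \Rightarrow\ q.
\end{aligned}$$

The expressions $W_q$ and $S_q$ are those of $D$, read as formulas. If $d$ is blocking, the second rule is omitted and $Y$ is another name for $X$.

The first two rules transcribe (2) and (3). Nothing opposes them and they do not use $\mathit{amb}$, so every target logic evaluates them alike. The third rule passes the outcome to the original literal.

**Example 6.** Take the standard example of ambiguity:

$$\Rightarrow p,\qquad\Rightarrow\neg p,\qquad\neg p\Rightarrow\neg q,\qquad\Rightarrow q.$$

Here $W_{\neg p}=W_{\neg q}=0$ and $S_{\neg p}=1$, while $W_q(X,Y)$ simplifies to $\operatorname{not}Y(\neg p)$. For a propagating source, $Y(\neg p)$ is proved, so $q$ fails in every target logic. For a blocking source, $Y(\neg p)$ is $X(\neg p)$, which fails, so $q$ is proved in every target logic.

**Theorem 7.** *For all $d,e\in\{\partial,\partial^*,\delta,\delta^*\}$ and every theory $D$, the theory $U_d(D)$ in $\mathbf{DL}(e)$ simulates $D$ in $\mathbf{DL}(d)$ with respect to addition of facts. If $D$ has $n$ symbols, then $U_d(D)$ has $O(n^2)$ symbols and is computable in polynomial time.*

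## 5 Simulation of Team and Individual Defeat wrt Addition of Rules

Added rules interact with the original literals, so private copies no longer suffice. However, added rules are unranked. By Lemma 12, it is then enough to preserve strict inference, the winning condition $W_q$, the opposition $O_q$ and, in a propagating logic, the support $S_q$. Two rules for each literal take care of the last three.

**Definition 8.** Fix a source logic $\mathbf{DL}(d)$ and use its form of $W$. Let $\widehat W_q,\widehat S_q,\widehat O_q$ be the formulas obtained from the expressions $W_q,S_q,O_q$ of $D$ by replacing each $\alpha(p)$ and $\beta(p)$ with the literal $p$. The theory $T_d(D)$ consists of the strict part of $D$ and, for each $q\in L$, the rules

$$\begin{aligned}
w(q):&&\widehat W_q\vee(\mathit{amb}\wedge\widehat S_q)&\ \Rightarrow\ q,\\
o(q):&&\widehat O_q&\ \leadsto\ q,
\end{aligned}$$

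with $w(q)>o({\sim}q)$.

The conflict between the rules of $D$ is decided inside the body of $w(q)$. The disjunct containing $\mathit{amb}$ can give support to $q$ but cannot prove it. The defeater $o(q)$ confronts an added rule for ${\sim}q$ with the opposition it would have met in $D$.

**Example 9.** Let $D$ have defeasible rules $r_1,r_2$ for $p$ and $r_3,r_4$ for $\neg p$, all with empty bodies, where $r_1>r_3$ and $r_2>r_4$. Then $W_{\neg p}=S_{\neg p}=0$ and $O_{\neg p}=1$. For a source with team defeat, $W_p=1$. The single rule $w(p)$ overrides $o(\neg p)$, so $p$ is proved even under individual defeat. For a source with individual defeat, $W_p=0$ and $p$ fails. It still fails after adding $\Rightarrow p$, as it does in the source, because no applicable rule overrides $o(\neg p)$.

**Theorem 10.** *Let $d,e\in\{\partial,\partial^*\}$ or $d,e\in\{\delta,\delta^*\}$. For every theory $D$, the theory $T_d(D)$ in $\mathbf{DL}(e)$ simulates $D$ in $\mathbf{DL}(d)$ with respect to additions whose superiority relation is empty. In particular, it does so with respect to addition of rules. If $D$ has $n$ symbols, then $T_d(D)$ has $O(n^2)$ symbols and is computable in polynomial time.*

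## 6 Conclusions

Theorems 7 and 10 give all the simulations asserted in (Maher 2013). Writing $\equiv$ for mutual simulation, they say:

$$\begin{array}{ll}
\text{wrt addition of facts:}&\partial\equiv\partial^*\equiv\delta\equiv\delta^*,\\
\text{wrt addition of rules:}&\partial\equiv\partial^*\quad\text{and}\quad\delta\equiv\delta^*.
\end{array}$$

Maher (2012) showed that blocking and propagating logics do not simulate each other with respect to addition of rules. The restriction on $d$ and $e$ in Theorem 10 is therefore necessary.

Our argument relies on conclusions being given by least solutions. We have not treated the well-founded variants of these logics (Maher and Governatori 1999), which use a different notion of failure.

## Appendix A: Inference Rules for DL

We recall the inference rules and check that (1)–(3) express them. For a tag $c$, a rule is *$c$-applicable* if $+c\,p$ has been concluded for every $p$ in its body. It is *$c$-discarded* if $-c\,p$ has been concluded for some such $p$. Let $d$ be the principal tag. Let $a$ be the support tag in a propagating logic, and $d$ itself in a blocking logic. Below, $r$ and $t$ range over $R_{sd}[q]$, and $s$ ranges over $R[{\sim}q]$.

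*Strict inference.*
- Infer $+\Delta q$ if $q\in F$ or some strict rule for $q$ is $\Delta$-applicable.
- Infer $-\Delta q$ if $q\notin F$ and all strict rules for $q$ are $\Delta$-discarded.

*Team defeat.*
- Infer $+d\,q$ if $+\Delta q$, or if all of the following hold: $-\Delta{\sim}q$; some $r$ is $d$-applicable; each $s$ is $a$-discarded or inferior to a $d$-applicable $t$.
- Infer $-d\,q$ if $-\Delta q$ and one of the following holds: $+\Delta{\sim}q$; every $r$ is $d$-discarded; some $s$ is $a$-applicable and every $t>s$ is $d$-discarded.

*Individual defeat.*
- Infer $+d\,q$ if $+\Delta q$, or if $-\Delta{\sim}q$ and there is a $d$-applicable $r$ such that every $s$ with $r\not>s$ is $a$-discarded.
- Infer $-d\,q$ if $-\Delta q$ and one of the following holds: $+\Delta{\sim}q$; each $r$ is $d$-discarded or has an $a$-applicable $s$ with $r\not>s$.

*Support (propagating logics only).*
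- Infer $+a\,q$ if $+\Delta q$, or if there is an $a$-applicable $r$ such that every $s>r$ is $d$-discarded.
- Infer $-a\,q$ if $-\Delta q$ and each $r$ is $a$-discarded or has a $d$-applicable $s>r$.

Encode conclusions by values as in Section 2. A body then has value $1$ exactly when its rule is applicable, and $0$ exactly when its rule is discarded. Each positive condition above says precisely that the corresponding right-hand side of (1)–(3) is $1$. Each negative condition says precisely that it is $0$. Thus stage $k$ encodes the conclusions reached in $k$ rounds of inference, and the least solution encodes all conclusions.

## Appendix B: Proofs of Results

### B.1 Defeasible Logic

The first lemma is an algebraic form of the inclusion and consistency properties of (Billington et al. 2010).

**Lemma 11.** *For either form of defeat, every literal $q$, and all $\alpha,\beta$:*

(a) $W_q(\alpha,\beta)\le S_q(\alpha,\beta)\le O_q(\alpha)$;

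(b) $W_q(\alpha,\beta)\le\operatorname{not}S_{\sim q}(\beta,\alpha)$.

*Moreover, in the least solution for any of the four logics:*

(c) $x\le y$ *and* $W_q(x,y)\le\operatorname{not}W_{\sim q}(x,y)$.

*Proof.* Each disjunct of the individual form of $W_q$ is at most each conjunct of the team form. So it suffices to prove (a) and (b) for team defeat.

(a) The second inequality is immediate. For the first, let $v=W_q(\alpha,\beta)$ and assume $v>0$. The set $M=\{r\in R_{sd}[q]:\alpha(B_r)\ge v\}$ is finite and nonempty. By acyclicity, we can choose $r\in M$ maximal in the transitive closure of $>$. Let $s\in R[{\sim}q]$ with $s>r$. The conjunct of $W_q$ for $s$ is at least $v$, but no $t>s$ lies in $M$. Hence $\operatorname{not}\beta(B_s)\ge v$. It follows that the disjunct of $S_q$ for $r$ is at least $v$.

(b) By the De Morgan laws,

$$\operatorname{not}S_{\sim q}(\beta,\alpha)=\bigwedge_{s\in R_{sd}[\sim q]}\Big(\operatorname{not}\beta(B_s)\vee\bigvee_{t\in R[q],\ t>s}\alpha(B_t)\Big).$$

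Each conjunct here is at least the conjunct of $W_q(\alpha,\beta)$ for the same $s$.

(c) The expression $S_q$ is increasing in its first argument and decreasing in its second. So whenever $x\le y$, part (a) gives

$$W_q(x,y)\le S_q(x,y)\le S_q(y,x)\quad\text{for all }q.\tag{4}$$

In a propagating logic, (2)–(4) show that $x\le y$ passes from each stage to the next. It holds initially, and hence in the limit. In a blocking logic $x=y$. Now (b), together with (4) for ${\sim}q$, gives $W_q(x,y)\le\operatorname{not}S_{\sim q}(y,x)\le\operatorname{not}W_{\sim q}(x,y)$. ∎

The second lemma says that unranked rules have the same effect under both forms of defeat. A superscript names the set of rules from which an expression is formed. Without a superscript, that set is $R$.

**Lemma 12.** *Let $N$ be a set of unranked rules disjoint from $R$. For either form of defeat,*

$$\begin{aligned}
W^{R\cup N}_q(\alpha,\beta)&=\operatorname{not}O^N_{\sim q}(\beta)\wedge\Big(W_q(\alpha,\beta)\vee\big(P^N_q(\alpha)\wedge\operatorname{not}O_{\sim q}(\beta)\big)\Big),\\
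S^{R\cup N}_q(\alpha,\beta)&=S_q(\alpha,\beta)\vee P^N_q(\alpha).
\end{aligned}$$

*Proof.* For $S$, and for $W$ under individual defeat, split the outer disjunction into the cases $r\in R$ and $r\in N$. The identities follow because a rule of $N$ is neither superior nor inferior to any rule.

For team defeat, omit the arguments and write $W_q=P_q\wedge K$, where $K$ is the conjunction over $s$. Then

$$W_q^{R\cup N}=\operatorname{not}O^N_{\sim q}\wedge(P_q\vee P^N_q)\wedge K.$$

The definition of $K$ gives $\operatorname{not}O_{\sim q}\le K\le\operatorname{not}O_{\sim q}\vee P_q$, so $K=\operatorname{not}O_{\sim q}\vee W_q$. Therefore

$$(P_q\vee P_q^N)\wedge K=W_q\vee(P_q^N\wedge K)=W_q\vee(P_q^N\wedge\operatorname{not}O_{\sim q}).\qquad∎$$

### B.2 Simulating Defeasible Logics

Suppose that the equations for some unknowns have exactly one solution for each choice of the remaining unknowns, and that it is given by expressions in them. We may then *eliminate* these unknowns by substitution. The solutions of the smaller system are exactly the restrictions of the solutions of the original one. In particular, the least solution restricts to the least solution.

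**Lemma 13.** *Suppose that gate atoms and their negations occur as facts or heads only as prescribed in Definition 2. In each of the four logics, their unknowns can be eliminated. The resulting values $x(\varphi)$ and $y(\varphi)$ are those in the table, and $\Delta(\Box B)=\Delta(B)$.*

*Proof.* Let $h=\langle\varphi\rangle$ be a gate atom. The literal $\neg h$ is not a fact and has no strict or defeasible rule, so all its values are $0$. Equation (1) gives $\Delta(h)=\Delta(B)$ if $\varphi=\Box B$, and $\Delta(h)=0$ otherwise. The remaining equations are $x(h)=\Delta(h)\vee W_h(x,y)$ and, in a propagating logic, $y(h)=\Delta(h)\vee S_h(y,x)$. Under either form of defeat:

- For $\wedge$ and $\vee$ there is no opposing rule, so $W_h=P_h(x)$ and $S_h=P_h(y)$.
- For $\operatorname{not}\psi$ we have $W_h=\operatorname{not}y(\psi)$ and $S_h=\operatorname{not}x(\psi)$.
- For $\Box B$ the superior defeater has an empty body, so $W_h=S_h=0$.
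- For $\mathit{amb}$ we have $W_h=0$ and $S_h=1$.

This gives the table. Each entry refers only to proper subformulas or to literals other than gate literals, so the values are determined uniquely, from the inside out. ∎

**Lemma 14.** *Let $D'$ be $U_d(D)$ or $T_d(D)$, and let $A$ be modular. Eliminate the gates from the equations of $D'+A$, in any of the four logics. Then the equations (1) for $q\in\Sigma(D+A)$ are those of $D+A$. Moreover, omitting the rules $\Box B_r\to q$ when forming (2) and (3) does not change the solutions of the system.*

*Proof.* Modularity allows us to apply Lemma 13. The first claim follows from $\Delta(\Box B_r)=\Delta(B_r)$.

Let $N$ be the set of rules $\Box B_r\to q$, and put $c_q=\bigvee_{r\in R_s[q]}\Delta(B_r)$. By Lemma 13, $P^N_q(x)=P^N_q(y)=O^N_q(y)=c_q$. By Lemma 12, equations (2) and (3) read

$$\begin{aligned}
x(q)&=\Delta(q)\vee\Big(\operatorname{not}\Delta({\sim}q)\wedge\operatorname{not}c_{\sim q}\wedge\big(W_q(x,y)\vee(c_q\wedge\operatorname{not}O_{\sim q}(y))\big)\Big),\\
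y(q)&=\Delta(q)\vee S_q(y,x)\vee c_q,
\end{aligned}$$

where $W,S,O$ are formed from the rules of $D'+A$ outside $N$. Whenever the equations (1) hold, $c_q\le\Delta(q)$ and $\operatorname{not}\Delta({\sim}q)\le\operatorname{not}c_{\sim q}$. So every term involving $c$ is absorbed. ∎

### B.3 Simulation of Each Logic wrt Addition of Facts

*Proof of Theorem 7.* Let $A$ be a modular set of facts. Write $x,y$ for the unknowns of $D+A$ in $\mathbf{DL}(d)$, and $x',y'$ for those of $U_d(D)+A$ in $\mathbf{DL}(e)$. Simplify the second system by Lemmas 13 and 14. The two systems then have the same equations for $\Delta$ on $\Sigma(D+A)$, and so the same values of $\Delta$ there at every stage.

Let $Z$ be one of the atoms $X(q),Y(q)$, and let $\varphi_Z$ be the body of its only rule. The unknown $\Delta(Z)$ and all unknowns of $\neg Z$ are forced to be $0$, and we eliminate them. Since $Z$ is unopposed, its equations become

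$$x'(Z)=x'(\varphi_Z),\qquad y'(Z)=y'(\varphi_Z).$$

We claim that, at each stage of the two systems and for all $q\in L$,

$$x'(X(q))=y'(X(q))=x(q),\qquad x'(Y(q))=y'(Y(q))=y(q).\tag{5}$$

Initially all these values are $\frac12$. Suppose that (5) holds at some stage, and consider a formula built from the atoms $Z$ and boxes by $\wedge$, $\vee$ and $\operatorname{not}$. By the table, $x'$ and $y'$ both give it the value obtained by reading $X,Y,\Box$ as $x,y,\Delta$. Under this reading, $\varphi_{X(q)}$ and $\varphi_{Y(q)}$ are the right-hand sides of the source equations for $x(q)$ and $y(q)$. So (5) holds at the next stage, and hence in the least solutions.

Now work in the least solutions, and let $q\in L$. The only remaining rules for $q$ and ${\sim}q$ are unranked and have bodies $W_q(X,Y)$ and $W_{\sim q}(X,Y)$. By (5), under either form of defeat,

$$x'(q)=\Delta(q)\vee\big(\operatorname{not}\Delta({\sim}q)\wedge W_q(x,y)\wedge\operatorname{not}W_{\sim q}(x,y)\big).$$

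Lemma 11(c) removes the last conjunct, so $x'(q)=x(q)$ by (2). A literal $q\in\Sigma(D+A)\setminus L$ has no rules in either theory, so $x'(q)=\Delta(q)=x(q)$.

For the size bound, the formulas contain $O(|R|)$ copies of each rule body of $D$, and Definition 2 expands a formula linearly. Thus $U_d(D)$ has $O(n^2)$ symbols, and it can be written down directly from $D$ in polynomial time. ∎

### B.4 Simulation of Team and Individual Defeat wrt Addition of Rules

*Proof of Theorem 10.* No rule of $T_d(D)$ is both superior to one rule and inferior to another, so its superiority relation is acyclic. The bounds on size and time follow as in Theorem 7.

Let $A$ be modular, with empty superiority relation. Simplify the equations of $T_d(D)+A$ in $\mathbf{DL}(e)$ by Lemmas 13 and 14. Since $d$ and $e$ treat ambiguity alike, the remaining unknowns are those of $D+A$ in $\mathbf{DL}(d)$. The equations (1) agree. We show that the other right-hand sides also agree, for arbitrary values of the unknowns.

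Let $q\in L$, and let $E_q$ be the body of $w(q)$. In the expressions of Section 2, $\alpha$ occurs under no $\operatorname{not}$, and $\beta$ occurs under exactly one. The table therefore gives $y(\widehat O_q)=O_q(y)$ and

$$x(E_q)=W_q(x,y),\qquad y(E_q)=W_q(y,x)\vee\big(y(\mathit{amb})\wedge S_q(y,x)\big).$$

By Lemma 11(a),

$$y(E_q)\le S_q(y,x),\quad\text{with equality in the propagating case.}\tag{6}$$

Let $W',S',O'$ be the expressions formed in $\mathbf{DL}(e)$ from the rules $w(\cdot)$ and $o(\cdot)$. We compare them with the expressions $W,S,O$ of $D$ in $\mathbf{DL}(d)$.

*Winning.* The rule $w(q)$ is superior to $o({\sim}q)$ but not to $w({\sim}q)$. Hence

$$W'_q(x,y)=x(E_q)\wedge\operatorname{not}y(E_{\sim q}).$$

Under team defeat there is one further conjunct, $\operatorname{not}O_{\sim q}(y)\vee x(E_q)$, which is absorbed by $x(E_q)$. By Lemma 11(b) and (6),

$$x(E_q)=W_q(x,y)\le\operatorname{not}S_{\sim q}(y,x)\le\operatorname{not}y(E_{\sim q}).$$

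So $W'_q(x,y)=W_q(x,y)$.

*Opposition.* By (6) and Lemma 11(a), $O'_q(y)=y(E_q)\vee O_q(y)=O_q(y)$.

*Support.* No rule is superior to $w(q)$. In the propagating case, (6) therefore gives $S'_q(y,x)=y(E_q)=S_q(y,x)$.

For $q\notin L$ these three identities also hold, as both sides are $0$.

Finally, the rules of $A$ are unranked in both theories. Apply Lemma 12 to each theory, taking these rules as $N$. It expresses the right-hand sides of (2) and (3) in the same way in terms of $\Delta$, the rules of $A$, and the three quantities just compared. So the two systems have the same solutions. In particular, they have the same least solution, and the two theories have the same conclusions on $\Sigma(D+A)$. ∎
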